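\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ls}{\mathcal{L}}
\DeclareMathOperator{\twr}{twr}

\title{PAC Learning from Small ERM Calls:\\ The Threshold Is Exactly $2d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{H25} showed that a class of VC-dimension $d$ can be PAC learned with optimal sample complexity by running an empirical risk minimizer (ERM) on only $550d$ training examples at a time. We determine how small these calls can be. Learning from ERM calls on $s$ training examples is possible if and only if $s\ge 2d$. Shrinking the calls has a drastic statistical price: the sample complexity is optimal for $s\ge 8d$, but doubly exponential in $d$ for $2d+2\le s\le 2.4d$.

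We also find the exact threshold for every approximate ERM. If each answer is promised to have $\Delta$ more correct than incorrect labels on its own input, then learning is possible if and only if $\Delta\ge 2d$, whatever the size of the calls. As $\Delta$ grows, the sample complexity passes through four regimes: infinite, a tower of height $\Theta(d)$, doubly exponential, and polynomial. In the language of boosting, a base learner with training edge $\gamma$ can be boosted exactly when its subsamples have size at least $d/\gamma$, well below the size $d/\gamma^2$ at which its edge is guaranteed to generalize.
\end{abstract}

\section{Introduction}

In realizable PAC learning \citep{V84}, a learner receives $m$ independent points from an unknown distribution $\cD$ over $\cX$, labelled by a target $c$ from a class $\cH\subseteq\{-1,1\}^{\cX}$ of VC-dimension $d$. With probability $1-\delta$ it must output a function $f$ whose error $\ls_{\cD}(f)=\Pr_{x\sim\cD}[f(x)\ne c(x)]$ is at most $\eps$. The number of examples needed is $\Theta((d+\ln(1/\delta))/\eps)$ \citep{EHKV89,Han16}.

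Several optimal learners touch $\cH$ only through an empirical risk minimizer (ERM), which takes a sequence of training examples and returns a consistent member of $\cH$. This is true of the learner of \citet{Han16}, of bagging \citep{Lar23}, and of the majority of three ERMs \citep{AHLZ24,RZ26}. All three make calls on $\Theta(m)$ examples. The cost of ERM can grow quickly with the length of its input, which led \citet{H25} to construct an optimal learner whose calls contain $550d$ examples.

At that size a single call already generalizes to small constant error, so the ERM is a weak learner and can be boosted. This leaves two basic questions.
\begin{enumerate}
\item What is the smallest call size at which learning is possible at all?
\item What does it cost, in training examples, to make the calls that small?
\end{enumerate}
Both questions are just as natural when the subroutine only fits its input approximately, as in boosting by resampling. We therefore use the following model.

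\begin{definition}\label{def:model}
Let $1\le\Delta\le s$ be integers of the same parity. An \emph{$(s,\Delta)$-oracle} for $\cH$ and $c$ is a map that sends each sequence $((x_i,c(x_i)))_{i=1}^s$, with repetitions allowed, to some $h\in\cH$ satisfying
\[
\sum_{i=1}^s h(x_i)c(x_i)\ \ge\ \Delta .
\]
A learner knows $\cX,d,s,\Delta,\eps,\delta$ and accesses $\cH$ only by calling the oracle on sequences of its training examples. It may make any number of calls, evaluate the answers anywhere, use unlimited computation and randomness, and output any function. We write $m_{s,\Delta}(d,\eps,\delta)$ for the least sample size with which some learner succeeds for every $\cH$ of VC-dimension at most $d$, every $c\in\cH$, every $\cD$ and every $(s,\Delta)$-oracle. It is infinite if there is no such sample size.
\end{definition}

An $(s,\Delta)$-oracle makes at most $(s-\Delta)/2$ mistakes on its input, so exact ERM is the case $\Delta=s$. We say that the sample complexity has \emph{order $B$} if it is $\Theta((B+\ln(1/\delta))/\eps)$.

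\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:informal}
For all $d,s,\Delta$, PAC learning from an $(s,\Delta)$-oracle is possible if and only if $\Delta\ge 2d$. For large $d$ and $s\le 2^{d/10}$, the order of the sample complexity is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Oracle & Range & Order\\
\hline
Exact ERM $(\Delta=s)$ & $s\le 2d-1$ & infinite\\
 & $2d+2\le s\le 2.4d$ & $2^{2^{\Theta(d)}}$\\
 & $s\ge 8d$ & $d$\\
\hline
Approximate ERM $(\Delta<s)$ & $\Delta\le 2d-1$ & infinite\\
 & $\Delta\in\{2d,2d+1\}$ & a tower of twos of height $\Theta(d)$\\
 & $2d+2\le\Delta\le\sqrt{ds/2}$ & $2^{2^{\Theta(d)}}$\\
 & $\Delta\ge C\sqrt{ds}$ & at most $d(s/\Delta)^2$\\
\hline
\end{tabular}
\end{center}
Here $C$ is a universal constant.
\end{theorem}

This answers the first question exactly, for every $d$. For the second, it shows that call size cannot be traded smoothly for data. Reducing the size of exact ERM calls by a factor of less than four, from $8d$ to $2.4d$, takes the sample complexity from linear to doubly exponential, and no amount of computation or additional calls can compensate.

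\paragraph{Subsample size in boosting:}
Suppose a base learner has training accuracy $1/2+\gamma$ on every subsample of size $s$, so that $\Delta=2\gamma s$. The usual analysis takes $s$ of order $d/\gamma^2$, so that the edge generalizes. By Theorem~\ref{thm:informal}, strong learning is possible exactly when $s\ge d/\gamma$. For constant $d$, subsamples of size $(d+1)/\gamma$ already give a sample complexity polynomial in $1/\gamma$ (Theorem~\ref{thm:main}(iii)). For $d$ large compared with $\log(1/\gamma)$, on the other hand, every booster whose subsamples have size at most $d/(8\gamma^2)$ needs doubly exponentially many examples.

\paragraph{The role of the model:}
Definition~\ref{def:model} is the way in which all the learners above use ERM. A stronger model lets the predictor submit unseen points with guessed labels and be told whether a consistent hypothesis exists \citep{HW95,DG24}. For comparison, Appendix~\ref{app:test} observes that the threshold for exact ERM is then $d+1$, with $m^{O(d)}$ calls per prediction.

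\section{High-level proof sketch}

Consider an ERM that receives $2d-1$ examples. It can return the constant function given by the majority label, corrected on the at most $d-1$ minority points. This answer says nothing about unseen points. Moreover, for any target $c$, the class consisting of $c$ and all such answers has VC-dimension at most $d$. Hence $2d-1$ examples are useless.

To exploit $2d$ examples, our learner submits $d$ \emph{pairs}, each made of a positive and a negative example that no earlier answer has told apart. The oracle must now tell them apart. Our main lemma shows that it cannot keep doing so only for the pairs it is given: on average it also separates a fraction $\eta>0$ of all the remaining pairs, where $\eta$ depends only on $d$ and $s$. It may separate them in either direction, so we never need an answer to be correlated with the target. The answers cut $\cX$ into cells. The number of cells grows polynomially in the number of calls, while the mass of unseparated pairs decays exponentially, so most of the mass eventually lies in nearly pure cells.

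This can take very long, because an oracle with a little slack can separate pairs using functions unrelated to the target. A class of VC-dimension $d$ has room for $2^{\Theta(d)}$ such functions, and these can fit all small samples from a domain of $2^{2^{\Theta(d)}}$ points. On that domain the learner can do no better than memorize.

\section{Previous work and detailed proof sketch}

\subsection{Previous work}

\paragraph{Approach of \citet{H25} and \citet{LR22}:}
An ERM on $O(d)$ random examples is a weak learner by the bounds of \citet{BEHW89}. This fact also underlies the compression schemes of \citet{MY16}. \citet{LR22} showed how to boost any weak learner with hypotheses in a VC class at the optimal statistical rate. \citet{H25} combined boosting with random subsampling to obtain an optimal learner with calls of size $550d$ and nearly linear training time. We use the theorem of Larsen and Ritzert as a black box to pass from constant error to error $\eps$. Our concern is how to reach constant error when the calls are too small for the bounds of Blumer et al.\ to apply.

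\paragraph{Approach of \citet{AGHM23}:}
Their graph separation boosting collects weak hypotheses until all oppositely labelled training points are separated, and controls the number of resulting cells by the dual VC-dimension. Algorithm~\ref{alg:refine} takes both ideas from them. They assume a weak learner, feed it independent examples, and deduce progress from its edge on the underlying distribution. We have no such edge. We instead submit both endpoints of each sampled pair, and deduce progress from the VC-dimension alone.

\paragraph{Lower bounds and Ramsey theory:}
Random classes of size $2^d$ that weakly fit every labelling of $\Omega(d/\gamma^2)$ points appear in \citet{GKLMN19}, \citet{LR22} and \citet{CLZ26}. Our doubly exponential bound for approximate oracles applies this idea to all small samples of a much larger domain. Lower bounds on $\eps$-nets \citep{KPW92} limit the accuracy of a single consistent hypothesis, whereas we must rule out every way of combining many. Ramsey's theorem has been used to make a learner's behaviour homogeneous in lower bounds for private learning \citep{ALMM19}; we apply it to the oracle to get an upper bound. Our tower lower bound uses a hypergraph colouring of the kind constructed by \citet{PRW24}.

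\subsection{Detailed proof sketch}

The two sides of the threshold meet in the following problem. Fix many pairs, and suppose that each answer separates only pairs from its own input. If $\Delta\ge2d+2$, each answer separates at least $d+1$ pairs. Among $K$ pairs this requires on the order of $K^{d+1}$ different hypotheses, contradicting the Sauer--Shelah lemma.

If $\Delta=2d$, counting gives no contradiction. Here we pass to an ordered set of pairs on which the value of a hypothesis at an unseparated pair depends only on that pair's position. We then choose $d+1$ points on which every nonempty set of errors is realized. The target supplies the empty set of errors, and so the points are shattered.

Ramsey's theorem cannot be avoided in this step. An oracle that is allowed one mistake may choose which $d$ minority points to correct. If it chooses according to a colouring of $d$-sets with no monochromatic $(d+1)$-set, its answers never complete a shattered set of size $d+1$. Such colourings exist on domains of tower size.

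For exact ERM the oracle has no such choice. To get past $2d$ it combines two resources. It picks, from about $2^{0.2d}$ random functions, one that fits two thirds of its $2.4d$ examples, and it corrects the remaining $0.8d$ points individually. We show that the two costs essentially add up in the VC-dimension, even on a doubly exponential domain.

\paragraph{What remains open:}
For exact ERM, we do not locate the constant between $2.4$ and $8$ at which the sample complexity becomes linear. For exact ERM with $s\in\{2d,2d+1\}$, our bounds place it between a double exponential and a tower.

\paragraph{Structure of the paper:}
Section~\ref{sec:prelim} lists the results we cite. Section~\ref{sec:main} states our lemmas and derives the main theorem from them. Sections~\ref{sec:split}--\ref{sec:hide} prove the lemmas, with two auxiliary arguments left to the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

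We take $\cX$ and $\cH$ to be countable and $d\ge1$, and we write $[n]=\{1,\dots,n\}$. Let $\twr(0)=1$ and $\twr(j+1)=2^{\twr(j)}$, and let $\log^*n$ be the least $j$ with $\twr(j)\ge n$. The letter $C$ denotes universal constants, not always the same. With $m=m_{s,\Delta}(d,\eps,\delta)$, we write
\begin{align*}
m\preceq B&\quad\text{if}\quad m\le C\,(B+\ln(1/\delta))/\eps\ \text{ for all }\eps,\delta\in(0,1),\\
m\succeq B&\quad\text{if}\quad m\ge (B+\ln(1/\delta))/(C\eps)\ \text{ for all }\eps\le1/8,\ \delta\le1/100.
\end{align*}
We use the standard inequalities $\binom nk\ge 2^{nH(k/n)}/(n+1)$ and $1-H(x)\le(1-2x)^2$ for the binary entropy $H$, together with the following results.

\begin{fact}[\citealp{Sau72,Ass83}]\label{f:sauer}
A class of VC-dimension at most $d$ has at most $(n+1)^d$ restrictions to $n$ points, and at most $(en/d)^d$ if $n\ge d$. Its dual VC-dimension is less than $2^{d+1}$, so the values of any $T$ of its members partition $\cX$ into at most $(T+1)^{2^{d+1}}$ cells.
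\end{fact}

\begin{fact}[See {\citealp[Section 8.3]{Ver18}}]\label{f:uc}
For a class of VC-dimension $v\ge1$ and $n$ independent examples, the expected supremum over the class of the absolute difference between empirical and true error is at most $C\sqrt{v/n}$.
\end{fact}

\begin{fact}[{\citealp[Theorem 1]{LR22}}]\label{f:boost}
Suppose a weak learner outputs hypotheses from a class of VC-dimension $v$. Suppose there are $m_0$ and $\delta_0<1$ such that, for every distribution, given $m_0$ independent examples labelled by $c$, it has error at most $1/2-\gamma$ with probability at least $1-\delta_0$. Then there is a PAC learner with sample complexity $O((v/\gamma^2+\ln(1/\delta))/\eps)$ that uses the weak learner as a black box, on examples resampled from its training sequence.
\end{fact}

\begin{fact}[\citealp{BEHW89,EHKV89}]\label{f:lower}
For $\eps\le1/8$ and $\delta\le1/100$, PAC learning a class of VC-dimension $v$ with at least three members requires $\Omega((v+\ln(1/\delta))/\eps)$ examples.
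\end{fact}

\begin{fact}[\citealp{ER52}]\label{f:ramsey}
For $n\ge k$ and $q\ge2$ there is $K\le\twr(k+\log^*(qn)+C)$ such that every $q$-colouring of the $k$-subsets of $[K]$ is constant on the $k$-subsets of some $n$-set.
\end{fact}

\begin{fact}[\citealp{CV86}]\label{f:shift}
If $\ell\ge\log^*N+C$, there is a map $\varphi$ from increasing $\ell$-tuples in $[N]$ to $\{0,1,2\}$ with $\varphi(x_1,\dots,x_\ell)\ne\varphi(x_2,\dots,x_{\ell+1})$ whenever $x_1<\dots<x_{\ell+1}$.
\end{fact}

\section{The Sample Complexity of Learning from Small Calls}\label{sec:main}

A \emph{pair} is a tuple $q=(x^+,x^-)$ with $c(x^+)=1$ and $c(x^-)=-1$. A hypothesis $h$ \emph{splits} $q$ if $h(x^+)\ne h(x^-)$, and \emph{solves} $q$ if it is correct on both points. Put $p=\lfloor s/2\rfloor$. To \emph{call the oracle on $p$ pairs} means to submit their $2p$ examples in order, repeating the first example if $s$ is odd. The answer has correlation at least $2\lfloor\Delta/2\rfloor$ with the $2p$ labels. A solved pair contributes $2$ to this sum and any other pair at most $0$, so
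\begin{equation}\label{eq:solves}
\text{the answer solves at least $\lfloor\Delta/2\rfloor$ of the $p$ pairs.}
\end{equation}

Our main lemma says that the answer also splits pairs that it was not given.

\begin{lemma}\label{lem:split}
Let $\Delta\ge2d$. There is $\eta=\eta(d,s,\Delta)>0$ such that for every $\cH$ of VC-dimension at most $d$, every $c\in\cH$, every $(s,\Delta)$-oracle and every distribution $\pi$ over pairs, the answer $h$ to a call on $p$ independent pairs from $\pi$ satisfies
\[
\E\Big[\Pr_{q\sim\pi}[h\text{ splits }q]\Big]\ge\eta .
\]
One can take $1/\eta\le\twr(d+\log^*s+C)$, and $1/\eta\le s^{Cd}$ if $\Delta\ge2d+2$.
\end{lemma}

The next lemma turns this into a learner.

\begin{lemma}\label{lem:refine}
If the conclusion of Lemma~\ref{lem:split} holds with some $\eta\in(0,1]$, then $m\preceq(2^d/\eta)^{C2^d}$.
\end{lemma}

For calls of size $8d$ we use the classical double sampling argument with tuned parameters. The proof is in Appendix~\ref{app:eight}.

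\begin{lemma}\label{lem:eight}
For all sufficiently large $d$, with probability at least $1/2$ over $8d$ independent examples, every consistent $h\in\cH$ has error at most $1/2-10^{-4}$.
\end{lemma}

All our lower bounds have the same form. Let $\cG\subseteq\{-1,1\}^{[N]}$ be a set of \emph{backgrounds} and let $\cP$ be a family of subsets of $[N]$, called \emph{patches}. Given a target $c$, let $g^P$ be the function that equals $c$ on $P$ and $g$ elsewhere, and put
\[
\cH_c=\{c\}\cup\{g^P: g\in\cG,\ P\in\cP\}.
\]

\begin{definition}\label{def:hide}
The pair $(\cG,\cP)$ is a \emph{hiding scheme on $N$ points} for $(d,s,\Delta)$ if for every $c\in\{-1,1\}^{[N]}$:
\begin{enumerate}
\item[(H1)] for all $x_1,\dots,x_s\in[N]$ there are $g\in\cG$ and $P\in\cP$ with $P\subseteq\{x_1,\dots,x_s\}$ and $\sum_i g^P(x_i)c(x_i)\ge\Delta$;
\item[(H2)] $\cH_c$ has VC-dimension at most $d$.
\end{enumerate}
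\end{definition}

\begin{lemma}\label{lem:hide}
If there is a hiding scheme on $N\ge2$ points, then $m\succeq N$.
\end{lemma}

\begin{lemma}\label{lem:schemes}
There is a hiding scheme on $N$ points in each of the following cases.
\begin{enumerate}
\item[(a)] $\Delta\le2d-1$ and $N$ is arbitrary.
\item[(b)] $\Delta\in\{2d,2d+1\}$, $s>\Delta$, $d$ is sufficiently large, and $N=\twr(\lfloor d/2\rfloor-C)$.
\item[(c)] $\ln(2N)\le 2^{d-\Delta^2/s-8}/(s+1)^3$.
\item[(d)] $\Delta=s\le2.4d$, $d$ is sufficiently large, and $N=\lfloor\exp(2^{d/10^4})\rfloor$.
\end{enumerate}
\end{lemma}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
There are universal constants $C$ and $d_0$ such that $m=m_{s,\Delta}(d,\eps,\delta)$ satisfies the following.
\begin{enumerate}
\item[(i)] If $\Delta\le2d-1$, then $m=\infty$ for all $\eps\le1/8$ and $\delta\le1/100$.
\item[(ii)] If $\Delta\ge2d$, then $m\preceq\twr(d+\log^*s+C)$. If $\Delta\in\{2d,2d+1\}$, $s>\Delta$ and $d\ge d_0$, then $m\succeq\twr(\lfloor d/2\rfloor-C)$.
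\item[(iii)] If $\Delta\ge2d+2$, then $m\preceq s^{Cd2^d}$. For every $\Delta$, we have $m\succeq\exp\big(2^{d-\Delta^2/s-8}/(s+1)^3\big)$.
\item[(iv)] If $\Delta\ge C\sqrt{ds}$, then $m\preceq d(s/\Delta)^2$.
\item[(v)] If $\Delta=s\le2.4d$ and $d\ge d_0$, then $m\succeq\exp(2^{d/10^4})$. If $\Delta=s\ge8d$, then $m\preceq d$.
\end{enumerate}
\end{theorem}

When $2d+2\le\Delta=o(\sqrt{ds})$ and $s=2^{o(d)}$, the two bounds in (iii) agree even in the top exponent: both are $2^{2^{(1+o(1))d}}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) and the lower bounds in (ii), (iii) and (v) follow from Lemma~\ref{lem:hide} and the four cases of Lemma~\ref{lem:schemes}. If the quantity in the lower bound of (iii) is less than $4$, that bound follows directly from Fact~\ref{f:lower}.

The upper bounds in (ii) and (iii) follow by substituting the two values of $\eta$ from Lemma~\ref{lem:split} into Lemma~\ref{lem:refine}. In (ii), this adds only a constant number of levels to the tower.

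For (iv), call the oracle on $s$ independent examples. The answer has empirical error at most $1/2-\Delta/(2s)$. If $\Delta\ge C\sqrt{ds}$ for large enough $C$, then Fact~\ref{f:uc} and Markov's inequality show that, with probability at least $1/2$, its true error is at most $1/2-\Delta/(4s)$. Now apply Fact~\ref{f:boost}.

It remains to prove the upper bound in (v). By repeating examples, an exact ERM on $s$ examples simulates one on any smaller number. For large $d$, Lemma~\ref{lem:eight} makes it a weak learner with $\gamma=10^{-4}$, and Fact~\ref{f:boost} gives $m\preceq d$. For the finitely many other $d$, apply (iii) with calls of size $2d+2\le8d$.
\end{proof}

\section{Splitting Unseen Pairs}\label{sec:split}

This section proves Lemma~\ref{lem:split}. Fix a sequence of pairs $q_1,\dots,q_K$, possibly with repetitions. For a $p$-set $I\subseteq[K]$, let $h_I$ be the answer to the call on $(q_i)_{i\in I}$, listed by increasing index. Call $I$ \emph{silent} if $h_I$ splits no $q_j$ with $j\notin I$. We need two deterministic statements about silent sets.

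\begin{lemma}\label{lem:count}
If $\Delta\ge2d+2$ and $K=\lceil2p(2ep/d)^d\rceil$, then at most half of the $p$-sets are silent.
\end{lemma}

\begin{lemma}\label{lem:exact}
Let $\Delta\ge2d$, and let $K$ be given by Fact~\ref{f:ramsey} for $k=d+1$, $n=2p+1$ and $4^{d+1}$ colours. Then some $p$-set is not silent.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\mu$ be the expectation to be bounded. Draw $q_1,\dots,q_K$ independently from $\pi$, and independently draw a uniform $p$-set $I$. Given $I$, each $q_j$ with $j\notin I$ is independent of $h_I$ and is split by it with probability $\mu$. Hence
\[
\Pr[I\text{ is not silent}]\le K\mu .
\]
If $\Delta\ge2d+2$, Lemma~\ref{lem:count} gives $\mu\ge1/(2K)\ge s^{-Cd}$. If $\Delta\ge2d$, Lemma~\ref{lem:exact} gives $\mu\ge1/(K\binom Kp)\ge K^{-(p+1)}$. Since $d\le p\le s$, the bound on $K$ in Fact~\ref{f:ramsey} gives $K^{p+1}\le\twr(d+\log^*s+C)$.
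\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Group the silent sets $I$ by the restriction of $h_I$ to the points of $q_1,\dots,q_K$. By Fact~\ref{f:sauer} there are at most $(2eK/d)^d$ groups. Within a group, all answers split the pairs with the same set of indices. By \eqref{eq:solves} this set has at least $d+1$ elements, and by silence it is contained in every $I$ of the group. A uniform $p$-set contains $d+1$ given indices with probability at most $(p/K)^{d+1}$. The fraction of silent sets is therefore at most
\[
\Big(\frac{2eK}{d}\Big)^d\Big(\frac pK\Big)^{d+1}=\Big(\frac{2ep}{d}\Big)^d\,\frac pK\le\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Suppose every $p$-set is silent. We will find $d+1$ shattered points. Note that $p\ge d$, since $s\ge\Delta\ge2d$.

Call a $d$-set $J\subseteq[K]$ \emph{cheap} if some member of $\cH$ solves $q_j$ for all $j\in J$ and splits $q_j$ for at most $p$ indices $j\in[K]$. For each cheap $J$, fix such a hypothesis $f_J$. By \eqref{eq:solves} and silence, every $p$-set contains a cheap $d$-set.

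\emph{Step 1: a homogeneous set.}
For a $d$-set $J$ and an index $j\notin J$, define
\[
\beta(J,j)=\begin{cases}
\mathsf{none}&\text{if $J$ is not cheap},\\
\mathsf{split}&\text{if $J$ is cheap and $f_J$ splits $q_j$},\\
b\in\{-1,1\}&\text{if $J$ is cheap and $f_J$ equals $b$ on both points of $q_j$}.
\end{cases}
\]
Colour each set $A=\{j_0<\dots<j_d\}$ by the vector $(\beta(A\setminus\{j_a\},j_a))_{a=0}^d$. There are at most $4^{d+1}$ colours, so some set of $2p+1$ indices is monochromatic, say with colour $(\beta_0,\dots,\beta_d)$. Renumber these indices as $1,\dots,2p+1$ in increasing order, and from now on use only them. Then
\begin{equation}\label{eq:gap}
\beta(J,j)=\beta_a\quad\text{whenever $j\notin J$ and exactly $a$ elements of $J$ are smaller than $j$.}
\end{equation}

\emph{Step 2: every $\beta_a$ is a sign.}
The even indices form a $p$-set, so they contain a cheap $d$-set $J$. For each $a\in\{0,\dots,d\}$, some odd index has exactly $a$ elements of $J$ below it. By \eqref{eq:gap}, no $\beta_a$ equals $\mathsf{none}$, and consequently every $d$-subset of $[2p+1]$ is cheap. Next suppose $\beta_a=\mathsf{split}$, and let $J$ consist of the first $a$ and the last $d-a$ indices. Then $f_J$ splits all $2p+1$ pairs, contrary to its choice. Thus $\beta_a\in\{-1,1\}$ for all $a$.

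\emph{Step 3: shattering.}
For $a\in\{0,\dots,d\}$, let $z_a$ be the point of the pair $q_{2a+1}$ whose label is $-\beta_a$. We show that every $U\subseteq\{0,\dots,d\}$ equals $\{a:h(z_a)\ne c(z_a)\}$ for some $h\in\cH$. For $U=\emptyset$, take $h=c$. For $U\ne\emptyset$, let
\[
J=\{2a+1: a\notin U\}\ \cup\ \{2a+2: a\in U,\ a\ne\max U\}.
\]
Every $a\in\{0,\dots,d\}$ other than $\max U$ contributes exactly one element, so $J$ is a $d$-subset of $[2d+1]$. If $a\notin U$, then $f_J$ solves $q_{2a+1}$ and is correct on $z_a$. If $a\in U$, then $2a+1\notin J$, and the elements of $J$ below $2a+1$ are those contributed by $0,\dots,a-1$. There are exactly $a$ of them, so \eqref{eq:gap} gives $f_J(z_a)=\beta_a\ne c(z_a)$.

All $2^{d+1}$ patterns thus occur on $z_0,\dots,z_d$. These points are therefore distinct and shattered, a contradiction.
\end{proof}

\section{Learning by Refinement}\label{sec:refine}

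We now prove Lemma~\ref{lem:refine}. Set
\[
\lambda=\lceil2^{d+3}/\eta\rceil,\qquad T=\lambda^2,\qquad B=(T+1)^{2^{d+1}} .
\]
Since $\ln(\lambda^2+1)\le\lambda$, we have $\ln(16B)\le3+2^{d+1}\lambda\le2^{d+3}\lambda\le\eta T$, that is,
\begin{equation}\label{eq:T}
Be^{-\eta T}\le1/16 .
\end{equation}
For a set $A\subseteq\cX$, let $A^+$ and $A^-$ be its positively and negatively labelled parts.

\begin{algorithm}[H]
\caption{Refinement by pairs}\label{alg:refine}
\begin{algorithmic}[1]
\State \textbf{Input:} A training sequence with empirical distribution $D$, and an $(s,\Delta)$-oracle.
\State $\Pi\gets\{\cX\}$
\For{$t=1,\dots,T$}
\State $\Phi\gets\sum_{A\in\Pi}D(A^+)D(A^-)$. If $\Phi=0$, leave the loop.
\State Let $\pi$ give mass $D(x^+)D(x^-)/\Phi$ to each pair $(x^+,x^-)$ inside a cell of $\Pi$.
\State Call the oracle on $p$ independent pairs from $\pi$, and let $h_t$ be the answer.
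\State Divide each cell of $\Pi$ according to the value of $h_t$.
\EndFor
\State \Return the function $f$ that equals $1$ on the cells with $D(A^+)\ge D(A^-)$ and $-1$ elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
We show that Algorithm~\ref{alg:refine} is a weak learner whose outputs lie in a class of VC-dimension $O(B)$.

Let $\Phi_t$ be the value of $\sum_{A\in\Pi}D(A^+)D(A^-)$ after $t$ rounds, taken to be $0$ if the algorithm has stopped early. A pair inside a cell remains inside a cell exactly when $h_t$ does not split it. Hence $\Phi_t=\Phi_{t-1}(1-\Pr_{q\sim\pi}[h_t\text{ splits }q])$ in every round that is executed. Applying the hypothesis of the lemma conditionally on the earlier rounds, and using $\Phi_0\le1/4$, we get $\E[\Phi_T]\le e^{-\eta T}/4$.

By Fact~\ref{f:sauer}, the final partition has at most $B$ nonempty cells. The Cauchy--Schwarz inequality gives
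\[
\ls_D(f)=\sum_{A\in\Pi}\min\{D(A^+),D(A^-)\}\le\sum_{A\in\Pi}\sqrt{D(A^+)D(A^-)}\le\sqrt{B\Phi_T}.
\]
By Jensen's inequality and \eqref{eq:T}, $\E[\ls_D(f)]\le1/8$. So $\ls_D(f)\le1/4$ with probability at least $1/2$.

The output belongs to the class $\cB$ of all Boolean functions of $T$ members of $\cH$. On $n$ points there are at most $(n+1)^{dT}$ choices for the restrictions of these members, and each choice allows at most $2^B$ labellings of the cells. If $\cB$ shatters $n$ points, then $n\le B+dT\log_2(n+1)$. Since $dT\le T^2\le\sqrt B$, this forces $n=O(B)$.

Now run the algorithm on $CB$ independent examples from any distribution $\cD$, with $C$ large. By Fact~\ref{f:uc} and Markov's inequality, with probability at least $3/4$ the empirical and true errors differ by at most $1/12$ throughout $\cB$. Thus $\ls_{\cD}(f)\le1/3$ with probability at least $1/4$. Fact~\ref{f:boost}, with $\gamma=1/6$, yields a learner with sample complexity $O((B+\ln(1/\delta))/\eps)$. All of its oracle calls consist of training examples. Finally, $B\le(2^d/\eta)^{C2^d}$.
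\end{proof}

\section{Oracles that Hide the Target}\label{sec:hide}

We first prove Lemma~\ref{lem:hide} and then construct the four schemes of Lemma~\ref{lem:schemes}.

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Fix an order on $\cG\times\cP$. On a sequence $S$ labelled by $c$, let the oracle return $g^P$ for the first $(g,P)$ that satisfies (H1). Because $P$ consists of points of $S$, both the choice of $(g,P)$ and the entire function $g^P$ are determined by $S$. We have therefore defined a single map, independent of $c$, which is an $(s,\Delta)$-oracle for $\cH_c$ and $c$ for every $c$.

By (H2), a learner as in Definition~\ref{def:model} must succeed on all these instances. Together with the fixed map, it is an ordinary PAC learner for the class of all functions on $[N]$. That class has VC-dimension $N$, so Fact~\ref{f:lower} applies.
\end{proof}

\subsection{Constant backgrounds}

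Case (b) needs the following colouring. Bounds of this tower type are due to \citet{PRW24}, and Appendix~\ref{app:colour} includes a short proof along their lines.

\begin{lemma}\label{lem:colour}
For sufficiently large $d$ and $N=\twr(\lfloor d/2\rfloor-C)$, there is a family $\cF$ of $d$-subsets of $[N]$ such that every $(d+1)$-set contains both a $d$-set in $\cF$ and a $d$-set not in $\cF$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:schemes}(a) and (b)]
Let $\cF$ be empty in case (a), and let it be the family of Lemma~\ref{lem:colour} in case (b). Let $\cG$ consist of the two constant functions, and let $\cP$ consist of $\cF$ and all sets of size at most $d-1$.

To check (H2), take a set $Z$ of $d+1$ points. A patched constant errs on points of only one label. So if $c$ is not constant on $Z$, no member of $\cH_c$ errs on all of $Z$. Suppose instead that $c$ equals $y$ throughout $Z$, and choose a $d$-set $V\subset Z$ outside $\cF$. A member of $\cH_c$ that is correct on $V$ and wrong on the other point of $Z$ must have background $-y$ and a patch containing $V$. There is no such patch. In both cases $Z$ is not shattered.

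To check (H1), write $s=2p+b$ with $b\in\{0,1\}$. Take a majority label of the input as background, and let $u\le p$ be the number of positions carrying the other label. The background has correlation $s-2u$ with the input. Patching the points at $\min\{u,d-1\}$ of these positions raises the correlation to at least
\[
\min\{s,\ 2(p-u)+2d-2+b\}.
\]
In case (a), parity gives $\Delta\le2d-2+b$, so this suffices. In case (b) we have $\Delta=2d+b$ and $p\ge d+1$, so it suffices unless $u=p$.

If $u=p$ in case (b), we must correct $d$ of the $p$ minority positions. If two of these positions hold the same point, choose $d$ positions that include both. They hold at most $d-1$ distinct points, which form a patch. Otherwise the minority positions hold at least $d+1$ distinct points, and these contain a member of $\cF$.
\end{proof}

\subsection{Random backgrounds}

\begin{proof}[Proof of Lemma~\ref{lem:schemes}(c)]
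Let $\cP=\{\emptyset\}$, and let $\cG$ consist of $2^d$ independent uniform functions on $[N]$. Then $|\cH_c|\le2^d+1<2^{d+1}$, so (H2) holds.

Fix a labelled input with $n\le s$ distinct points. Let $k=(s-\Delta)/2$ be the number of mistakes allowed, and let $k'=\lfloor kn/s\rfloor$. Since $0\le n-2k'\le n\Delta/s+2$, we have $(n-2k')^2/n\le\Delta^2/s+8$. A uniform $g$ therefore errs on exactly $k'$ of the distinct points with probability
\[
2^{-n}\binom n{k'}\ge\frac{2^{-(n-2k')^2/n}}{n+1}\ge\frac{2^{-\Delta^2/s-8}}{s+1}.
\]
Given this event, the expected number of mistakes counted with multiplicity is $sk'/n\le k$. By Markov's inequality, this number is less than $k+1$ with probability at least $1/(k+1)$. So $g$ has correlation at least $\Delta$ with the input with probability at least $\rho=2^{-\Delta^2/s-8}/(s+1)^2$.

There are at most $(2N)^s$ labelled inputs. Hence (H1) fails with probability at most $(2N)^s\exp(-2^d\rho)$, which is less than $1$ by the assumption on $N$.
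\end{proof}

\subsection{Random backgrounds with patches}

\begin{proof}[Proof of Lemma~\ref{lem:schemes}(d)]
Set
\[
r=\lceil0.8d\rceil,\qquad M=\lceil2^{0.197d}\rceil,\qquad u=\lceil0.198d\rceil .
\]
Let $\cP$ consist of all sets of size at most $r$, and let $\cG=\{g_1,\dots,g_M\}$ consist of independent uniform functions on $[N]$. We show that each of (H1) and (H2) holds, for all $c$ simultaneously, with probability tending to $1$ as $d\to\infty$.

\emph{Condition (H1).}
A uniform function errs on exactly $r$ of $3r$ given distinct labelled points with probability
\[
2^{-3r}\binom{3r}r\ge\frac{(27/32)^r}{3r+1}\ge2^{-0.1965d}
\]
for large $d$, because $0.8\log_2(32/27)<0.1961$. The probability that some labelled set of $3r$ points has no such function in $\cG$ is at most $(2N)^{3r}\exp(-2^{0.0005d})$. This tends to $0$, since $\ln N\le2^{0.0001d}$. Any input has at most $s\le3r$ distinct points and extends to a labelled set of size $3r$. Some background thus errs on at most $r$ of its distinct points, and patching them gives a consistent function.

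\emph{Condition (H2).}
Fix a set $Z$ of $d+1$ points and the values of $c$ on $Z$. Let $E_i=\{z\in Z:g_i(z)\ne c(z)\}$. These are independent uniform subsets of $Z$. Suppose $\cH_c$ shatters $Z$. Then each $u$-subset $U\subseteq Z$ is the set of errors on $Z$ of some $g_i^P$, and this requires
\begin{equation}\label{eq:cover}
U\subseteq E_i\qquad\text{and}\qquad|E_i|\le u+r .
\end{equation}
Let $Y_i$ be the fraction of $u$-subsets of $Z$ that satisfy \eqref{eq:cover}. Shattering implies $\sum_iY_i\ge1$, and this event depends on $c$ only through its values on $Z$.

The first condition in \eqref{eq:cover} bounds the mean. It gives $\E[Y_i]\le2^{-u}$, so $\sum_i\E[Y_i]\le M2^{-u}\le1/4$ for large $d$. The second condition bounds each term. For large $d$ we have $u+r\le0.999(d+1)$, and so always
\[
Y_i\le\binom{u+r}{u}\Big/\binom{d+1}{u}\le0.999^u\le\theta:=e^{-0.000198d}.
\]
By convexity, $\E[e^{Y_i/\theta}]\le1+(e-1)\E[Y_i]/\theta$. Independence and Markov's inequality give
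\[
\Pr\Big[\sum_iY_i\ge1\Big]\le\exp\Big(-\frac1\theta+\frac{e-1}{4\theta}\Big)\le\exp\Big(-\frac1{2\theta}\Big).
\]
There are at most $(2N)^{d+1}$ choices of $Z$ and its labels. Thus (H2) fails with probability at most
\[
\exp\Big((d+1)\big(1+2^{0.0001d}\big)-\tfrac12e^{0.000198d}\Big),
\]
which tends to $0$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:eight}}\label{app:eight}

Let $E$ be the event that some $h\in\cH$ is consistent with the $8d$ examples and has error greater than $1/2-10^{-4}$. Draw $32d$ further independent examples. On $E$, fix such an $h$. Its expected number of mistakes on the new examples exceeds $15.996d$. For large $d$, Chebyshev's inequality shows that it makes at least $15.99d$ mistakes with probability at least $1/2$. Hence $\Pr[E]\le2\Pr[E']$, where $E'$ is the event that some $h\in\cH$ makes no mistake on the first $8d$ examples and at least $15.99d$ mistakes in total.

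Condition on the multiset of all $40d$ examples, so that the first $8d$ are drawn from it without replacement. A fixed restriction with at least $15.99d$ mistakes has none among them with probability at most
\[
\prod_{i=0}^{8d-1}\Big(1-\frac{15.99d}{40d-i}\Big)\le\Big(1-\frac{15.99d}{36d+1/2}\Big)^{8d}\le0.556^{8d}.
\]
The first inequality uses the AM--GM inequality and the concavity of the factors in $i$. The second holds for large $d$. By Fact~\ref{f:sauer} there are at most $(40e)^d$ restrictions, and $40e\cdot0.556^8<0.994$. Therefore $\Pr[E]\le2\cdot0.994^d\le1/2$ for large $d$. \qed

\section{Proof of Lemma~\ref{lem:colour}}\label{app:colour}

Let $L=\lfloor d/2\rfloor$ and $\ell=L-2$. By the choice of $N$, Fact~\ref{f:shift} provides a map $\varphi$ on increasing $\ell$-tuples. For an increasing sequence $x_1<x_2<\cdots$ in $[N]$, put $\kappa_i=\varphi(x_i,\dots,x_{i+\ell-1})$, so that $\kappa_i\ne\kappa_{i+1}$. Define bits
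\[
b_i=\begin{cases}\kappa_i&\text{if }\kappa_i\ne2,\\ 1-\kappa_{i+1}&\text{if }\kappa_i=2,\end{cases}
\qquad\qquad a_i=1+b_i+b_{i+1},
\]
where sums of bits are taken modulo $2$. Both $a_i$ and $b_i$ are fixed functions of $(x_i,\dots,x_{i+L-1})$. If $\kappa_{i+1}\ne2$, then $b_{i+1}=\kappa_{i+1}$ and $b_i=1-\kappa_{i+1}$, so $a_i=0$. Since two consecutive $\kappa$'s cannot both equal $2$, we have $a_ia_{i+1}=0$.

Give the $d$-set $\{x_1<\dots<x_d\}$ the colour $b_1+b_{L+1}+a_1a_{L+1}$, and let $\cF$ be the sets of colour $1$. Now take $x_1<\dots<x_{d+1}$ and compute the bits $a_i,b_i$ from this longer sequence. Deleting $x_{d+1}$, $x_{L+1}$ or $x_1$ leaves a $d$-set with colour, respectively,
\[
\chi_1=b_1+b_{L+1}+a_1a_{L+1},\qquad
\chi_2=b_1+b_{L+2}+a_1a_{L+2},\qquad
\chi_3=b_2+b_{L+2}+a_2a_{L+2}.
\]
Hence
\[
\chi_1+\chi_2=1+a_{L+1}+a_1(a_{L+1}+a_{L+2}),\qquad
\chi_2+\chi_3=1+a_1+a_{L+2}(a_1+a_2).
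\]
If $a_1=1$, then $a_2=0$, and the two sums are $1+a_{L+2}$ and $a_{L+2}$, one of which is nonzero. If $a_1=0$ and the first sum is zero, then $a_{L+1}=1$, so $a_{L+2}=0$ and the second sum is $1$. In all cases both colours occur. \qed

\section{Calls on Unseen Points}\label{app:test}

Here the oracle accepts any labelled sequence of length $s$, and either returns a consistent member of $\cH$ or reports that none exists. The learner may call it on arbitrary points, also at prediction time.

\begin{proposition}
In this model, PAC learning all classes of VC-dimension at most $d$ is possible if and only if $s\ge d+1$. For $s=d+1$, the optimal sample complexity is attained with $m^{O(d)}$ calls per prediction.
\end{proposition}

\begin{proof}
Let $s\le d$. For $c\in\{-1,1\}^{[N]}$, take the class consisting of $c$ and all functions on $[N]$ with at most $d-1$ sign changes. On any $d+1$ points, these functions miss both alternating patterns, and $c$ supplies at most one of them. So the VC-dimension is at most $d$. Every labelling of at most $d$ distinct points is realized with at most $d-1$ sign changes, so the oracle can answer every call without reference to $c$. As in Lemma~\ref{lem:hide}, the learner needs $\Omega(N)$ examples, and $N$ is arbitrary.

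Let $s=d+1$. Consider all finite partial labellings whose restrictions to at most $d+1$ points are realizable by $\cH$. They form a partial concept class of VC-dimension at most $d$ that realizes every sample labelled by $c$. \citet{ACSZ23} learn any such class with $O((d+\ln(1/\delta))/\eps)$ examples by aggregating one-inclusion predictors. These predictors depend only on which labellings the class realizes on subsets of the training points and the test point. That information is obtained from at most $(2m+2)^{d+1}$ calls.
\end{proof}

\end{document}
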